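# Frequentist FDR Control and Power of Bayesian Multiple Testing Procedures with Suitable Priors in Locally Totally Bounded Dependent Setups

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article we ask whether a procedure that controls the posterior false discovery rate ($FDR$) can also control the frequentist $FDR$ when the tests are dependent. We prove that it can, for a suitable prior, in every model that is locally totally bounded in total variation. This includes all models on a finite sample space and all Gaussian models whose covariance determinants are bounded away from zero. Take any prior $\pi_0$, levels $\alpha<\alpha^*$, a weight $\gamma<1-\alpha/\alpha^*$, and a rule with posterior $FDR$ at most $\alpha$. Then there is a proper prior giving weight at least $\gamma$ to $\pi_0$ under which the rule, with suitable tie-breaking, has $FDR$ at most $\alpha^*$ at every parameter value. The result is non-asymptotic, it covers the Bayesian non-marginal procedure, and the bound on $\gamma$ is sharp. The prior is obtained non-constructively and depends on $\alpha$.

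We then study power. Consider Gaussian statistics with a known correlation matrix whose largest eigenvalue is negligible relative to the number of discoveries, and suppose that effects do not accumulate at the boundary of the null. For arbitrarily dependent $\pi_0$, and almost every noise level and $FDR$ level, the valid Bayesian rule asymptotically makes as many discoveries as an oracle that need only control the false discovery proportion under $\pi_0$. We illustrate the validity theory with covariate selection in an autoregressive model having arbitrarily many covariates.

## 1 Introduction

Large testing problems in genetics, imaging and time series analysis are rarely made up of independent tests. Bayesian methods suit such problems because the posterior distribution takes account of dependence both in the data and among the parameters. The usual recipe is to reject as many hypotheses as possible while keeping the posterior $FDR$ below a chosen level (Newton et al., 2004; Müller et al., 2004). Two questions arise. Does the stated level hold if the prior is wrong? And if it is made to hold, is the power of the Bayesian oracle retained when the prior is right?

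Chandra and Bhattacharya (2020) studied the non-marginal procedure of Chandra and Bhattacharya (2019) under general dependence, with a growing number of hypotheses. They adopt the conditions of Shalizi (2009) and assume that the wrong decision configurations have a positive Kullback–Leibler gap. All decisions are then eventually correct. Their results on $\alpha$-control concern error rates averaged over the prior. The two questions above remain open in that work, particularly when some errors are unavoidable.

Oracle results for dependent tests, such as those of Sun and Cai (2009), Xie et al. (2011), Heller and Rosset (2021) and Abraham, Castillo and Gassiat (2022), also average over a law for the hypotheses. Control of $FDR$ by posterior rules at fixed parameters has been established, asymptotically, in the sparse sequence model with independent noise; see Castillo and Roquain (2020), Abraham, Castillo and Roquain (2022) and Banerjee, Castillo and Villers (2026). Finite-sample control under dependence is available from non-Bayesian procedures, including those of Benjamini and Yekutieli (2001), Fithian and Lei (2022) and Ahn, Lin and Mei (2022). Rosset et al. (2022) optimize power under frequentist constraints directly. The recent preprint arXiv:2612.34870 imposes frequentist and posterior constraints together, for a known prior and alternative density, and characterizes the best procedure by numerical optimization. These finite-sample approaches all change the decision rule. We keep the rule and change the prior.

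The closest precedent concerns credible sets. Müller and Norets (2016) used a fixed-point argument to obtain priors whose credible sets have frequentist coverage on finite parameter spaces, and Duanmu, Roy and Smith (2023) treated compact spaces. Our fixed-point step is adapted from that idea. Mixing a working prior with an unfavourable one goes back to Hodges and Lehmann (1952). For multiple testing, validity alone would say little, since a point mass at the global null never rejects anything. One must also retain the working prior, guarantee power, and allow unbounded effects.

Specifically, under the local total boundedness condition (T) of Section 3, we show that adding atoms to any prior makes posterior $FDR$ control valid at every parameter value, with an inflation of the level that can be made arbitrarily small (Theorem 4). We determine the weight that this requires in the worst case (Theorem 5). Using one prior at all levels $\alpha\geq 1/m$, for $m$ hypotheses, costs a worst-case factor of order $\log m$ (Theorem 6). The rule that rejects as much as possible can at the same time match the discoveries of any procedure whose false discovery proportion rarely exceeds a smaller level (Theorem 7). For Gaussian statistics with known correlation, this leads to an oracle inequality and, under eigenvalue and margin conditions, to oracle power at almost all levels (Theorem 8 and Corollary 9). To our knowledge, no finite-sample frequentist guarantee of this generality was previously available for posterior $FDR$ rules.

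## 2 A brief overview of the Bayesian rules under study

Let the data $\mathbf X_n$ have law $P_\theta$, $\theta\in\Theta$. We assume that for each $n$ these laws have jointly measurable densities $f_\theta$ with respect to a $\sigma$-finite measure $\mu$. We test measurable hypotheses $H_{01},\ldots,H_{0m}$. Set $r_i(\theta)=1$ if $H_{0i}$ is false and $r_i(\theta)=0$ otherwise. A decision is a vector $d\in\{0,1\}^m$, where $d_i=1$ means rejection, and $|d|=\sum_i d_i$.

Each hypothesis has a group $G_i\subseteq\{1,\ldots,m\}$ containing $i$. As in Chandra and Bhattacharya (2019), a discovery counts as correct only if all decisions in its group are correct. The error proportion is therefore
$$
e(d,r)=\frac{1}{|d|\vee1}\sum_{i=1}^m d_i\,I\{d_j\neq r_j\text{ for some }j\in G_i\}.
$$
For singleton groups this is the ordinary false discovery proportion ($FDP$). For other groups it is at least as large.

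Given a prior, let $v=v(\mathbf X_n)$ be the posterior distribution of $r(\theta)$, a point of the probability simplex on $\{0,1\}^m$. The posterior $FDR$ of $d$, in its modified form if the groups are not singletons, is
$$
Q(d,v)=\sum_r v_r\,e(d,r).
$$

**Definition 1.** A *rule* is a map $a(\cdot)$ from the simplex to a finite set. A *version* of the rule under a given prior is a randomized function $\widehat a$ of the data with the following property: almost surely, $v(\mathbf X_n)$ lies in the closure of $\{v:a(v)=\widehat a\}$.

A decision-valued rule $d(\cdot)$ is an *$\alpha$-rule* if $Q(d(v),v)\leq\alpha$ for all $v$. It is *maximal* if $|d(v)|$ is as large as this constraint permits.

A version can differ from the rule only at points of discontinuity, where it may break ties at random. By continuity of $Q$, every version $\widehat d$ of an $\alpha$-rule satisfies $Q(\widehat d,v)\leq\alpha$. If the rule is maximal, then also
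$$
|\widehat d|\geq|d|\quad\text{whenever }Q(d,v)<\alpha. \tag{2.1}
$$

There are two main examples.

* For singleton groups, order the posterior null probabilities $\ell_i=\sum_r v_r(1-r_i)$ increasingly. The *step-up rule* rejects the longest initial segment whose average is at most $\alpha$. It is a maximal $\alpha$-rule.
* The *non-marginal procedure* with penalizing constant $\beta\in[0,1]$ maximizes $|d|\{1-Q(d,v)-\beta\}$. Choosing $\beta$ and the maximizer from the posterior so that $Q\leq\alpha$ gives an $\alpha$-rule.

### 2.1 Frequentist error measures

A *procedure* is any randomized decision based on the data. The frequentist $FDR$ of $\widehat d$ is
$$
FDR(\theta)=E_\theta\, e(\widehat d,r(\theta)).
$$
For a procedure $T$ and a level $\alpha'$, we also define the excess
$$
\Delta_{\alpha'}(T)=\sup_{\theta\in\Theta}E_\theta\{e(T,r(\theta))-\alpha'\}_+ .
$$
It is at most $\sup_\theta P_\theta\{e(T,r(\theta))>\alpha'\}$.

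We call $\pi$ a *$\gamma$-repair* of a prior $\pi_0$ if $\pi=\gamma'\pi_0+(1-\gamma')\pi'$ for some $\gamma'\in[\gamma,1]$ and some discrete prior $\pi'$. Throughout, $\gamma$, $\alpha$ and $\alpha^*$ lie in $(0,1)$, and $P_{\pi_0}$ denotes the joint law of the parameter and the data when $\theta\sim\pi_0$.

Section 3 gives our assumption and a general existence theorem. Sections 4 and 5 deal with validity and power. Section 6 obtains one prior for all sample sizes, Section 7 treats the autoregressive model, and Section 8 concludes. The proofs are in the supplement.

## 3 Preliminaries for turning prior-averaged bounds into pointwise bounds

We say that the model is *locally totally bounded* at sample size $n$ if the following holds.

**(T)** There are events $K_1\subseteq K_2\subseteq\cdots$ covering the sample space such that, for each $l$, the laws $P_\theta$ with $P_\theta(K_l)\geq1/l$ form a totally bounded set in total variation.

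Thus parameters may run off to infinity, as long as the data then do so too. The condition involves no mixing, sparsity or identifiability.

**Lemma 2.** *Condition (T) holds for every model on a finite sample space. It also holds for every family of Gaussian laws on a fixed Euclidean space whose covariance determinants are bounded away from zero.*

A *requirement* consists of a sample size, a finite family of hypotheses, a rule, and a bounded loss $L(a,r,v,x)\geq0$ that is continuous in $v$ and measurable in $x$. Given a prior and a version $\widehat a$, its risk is
$$
R(\theta)=E_\theta L\big(\widehat a,r(\theta),v(\mathbf X_n),\mathbf X_n\big).
$$
The requirement has *Bayes bound* $b$ if $\int R\,d\pi\leq b$ for every prior $\pi$ and every version under that prior. For example, an $\alpha$-rule with loss $e$ has Bayes bound $\alpha$.

**Theorem 3.** *Consider finitely or countably many requirements with sample sizes $n_j$ and Bayes bounds $b_j>0$. Let $B_j\subseteq\Theta$, and let $t_j>0$ satisfy*
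$$
\sum_j \frac{b_j}{t_j}<1-\gamma .
$$
*Assume one of the following:*

1. *all $n_j$ are equal, and (T) holds at that sample size;*
2. *for each $j$, the laws of $\mathbf X_{n_j}$ under $\theta\in B_j$ are totally bounded in total variation.*

*Then every prior $\pi_0$ has a $\gamma$-repair, with versions of the rules, such that $R_j(\theta)\leq t_j$ for all $j$ and all $\theta\in B_j$. The resulting posterior is defined $P_\theta$-almost surely for every $\theta$. The repair can be made to charge every point of a prescribed countable set.*

## 4 $\alpha$-control of $FDR$ at every parameter value

### 4.1 Main result and its sharpness

**Theorem 4.** *Assume (T), and fix any hypotheses, groups and $\alpha$-rule. If $\gamma<1-\alpha/\alpha^*$, then every prior $\pi_0$ has a $\gamma$-repair under which a version of the rule satisfies*
$$
\sup_{\theta\in\Theta}FDR(\theta)\leq\alpha^* .
$$
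*More generally, one $\gamma$-repair serves several families of hypotheses, with posterior levels $\alpha_j$ and frequentist levels $\alpha_j^*$, provided that $\sum_j\alpha_j/\alpha_j^*<1-\gamma$.*

For example, working at posterior level $0.045$ one can guarantee $FDR\leq0.05$ everywhere while leaving weight $0.09$ on $\pi_0$. These numbers do not depend on $n$, $m$ or the dependence.

The theorem also offers protection against misspecification. The prior $\pi_0$ may be supported on a small working model, while $\Theta$ is any larger class satisfying (T). The guarantee then covers the larger class, in which the added atoms lie.

The condition on the weights cannot be improved, except possibly at equality.

**Theorem 5.** *Suppose that $\sum_{j=1}^J\alpha_j/\alpha_j^*>1-\gamma$. Then there are a finite model, $J$ families of hypotheses and a prior $\pi_0$ with the following property. Under every prior $\pi\geq\gamma\pi_0$, and for all versions of the step-up rules at levels $\alpha_j$, some family $j$ has $FDR$ exceeding $\alpha_j^*$ at some $\theta$.*

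### 4.2 One prior for all levels

The prior of Theorem 4 depends on the level. If it must be chosen first, a logarithmic factor appears, of the same order as in Benjamini and Yekutieli (2001).

**Theorem 6.** *Consider the step-up rule with singleton groups.*

*(a) Assume (T), and let $A>(1+2\log m)/(1-\gamma)$. Every prior has a $\gamma$-repair under which, with a suitable randomized ordering of tied $\ell_i$, the rule at level $\alpha$ has $\sup_\theta FDR(\theta)\leq A\alpha$ for every $\alpha\in[1/m,1)$.*

*(b) For $m=2^K-1$ with $K\geq2$, there is a finite model in which every prior and every ordering of ties give $\sup_\theta FDR(\theta)\geq K\alpha/2$ for some $\alpha\in[1/m,1)$.*

## 5 High-dimensional power when $FDR$ is controlled everywhere

### 5.1 Comparison with arbitrary procedures

A repair may put most of its weight away from $\pi_0$. The next result limits the resulting loss of discoveries.

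**Theorem 7.** *Fix a maximal $\alpha$-rule and let $\alpha'<\alpha$.*

*(a) Under any $\gamma$-repair of $\pi_0$, every version $\widehat d$ satisfies, for every procedure $T$,*
$$
P_{\pi_0}\big(|\widehat d|<|T|\big)\leq\frac{\Delta_{\alpha'}(T)}{\gamma(\alpha-\alpha')}.
$$

*(b) Assume (T) and $2\gamma<1-\alpha/\alpha^*$. Fix a procedure $T$ with $\Delta_{\alpha'}(T)\leq\epsilon$, where $\epsilon>0$. Then the repair and the version in Theorem 4 can be chosen so that, in addition,*
$$
\sup_{\theta\in\Theta}P_\theta\big(|\widehat d|<|T|\big)\leq\frac{\epsilon}{\gamma(\alpha-\alpha')}.
$$

The competitor in (b) enters only through the choice of the prior and the tie-breaking. The decision is still computed from the posterior by the original rule.

### 5.2 Oracle power for correlated Gaussian statistics

In the Gaussian setup we can compete with procedures that have no validity of their own. Let
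$$
\mathbf X\sim N_m(\theta,\sigma^2\Sigma),\qquad\Theta=\mathbb R^m,\qquad H_{0i}:|\theta_i|\leq c,
$$
where $c\geq0$ and the groups are singletons. Here $\sigma>0$ is known, and $\Sigma$ is a known nonsingular correlation matrix with largest eigenvalue $\Lambda$.

Fix $\tau,b>0$ and $0<\delta\leq\alpha/5$. The competitors see the slightly noisier data $\mathbf U=\mathbf X+\tau\mathbf W$, where $\mathbf W\sim N_m(0,\sigma^2\Sigma)$ is independent of $\mathbf X$. Write $FDP_b(d,\theta)$ for the proportion of the discoveries of $d$ that have $|\theta_i|<c+b$. Given procedures $D_1,\ldots,D_N$ based on $\mathbf U$, define
$$
O=\max\{|D_l|:FDP_b(D_l,\theta)\leq\alpha-5\delta\},\qquad\max\emptyset=0.
$$
This is the number of discoveries made by an oracle that knows $\theta$ and picks the largest acceptable output. The $D_l$ might, for example, threshold the posteriors of many different dependent priors at many different cut-offs.

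**Theorem 8.** *In this setup let $2\gamma<1-\alpha/\alpha^*$. There is a constant $C>0$, depending only on $\sigma,c,\tau,b$ and $\delta$, with the following property. For every $\pi_0$, every $k>0$ and all $D_1,\ldots,D_N$, there is a $\gamma$-repair under which the non-randomized step-up rule at level $\alpha$ satisfies $\sup_\theta FDR(\theta)\leq\alpha^*$ and*
$$
\sup_{\theta\in\mathbb R^m}P_\theta\big(O\geq k,\ |\widehat d|<O\big)\leq\frac{4N}{\gamma\delta}\exp\left(-\frac{Ck}{\Lambda}\right). \tag{5.1}
$$
*With $P_{\pi_0}$ in place of $\sup_\theta P_\theta$, the bound (5.1) holds under every $\gamma$-repair of $\pi_0$.*

The number of hypotheses does not appear in (5.1), and $N$ may be exponentially large in $k/\Lambda$.

Now let $m\to\infty$, with correlation matrices $\Sigma_m$, arbitrary priors $\pi_{0,m}$, and a scale $s_m$ for the number of discoveries. Both sparse and dense scales are allowed. We assume the following.

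**(B1)** $\Lambda_m/s_m\to0$.

**(B2)** $\displaystyle\lim_{b\downarrow0}\limsup_{m\to\infty}s_m^{-1}E_{\pi_{0,m}}\#\{i:c<|\theta_i|<c+b\}=0$.

Let $\mathcal O(\sigma,\alpha)$ be the supremum of all $x\geq0$ for which some procedures $D_m$, using data at noise level $\sigma$, satisfy
$$
P_{\pi_{0,m}}\big(|D_m|\geq xs_m,\ FDP(D_m)\leq\alpha\big)\to1 .
$$
This oracle knows that $\pi_{0,m}$ is correct and needs no guarantee at any fixed $\theta$. Put $\mathcal O^-(\sigma,\alpha)=\lim_{t\downarrow0}\mathcal O(\sigma+t,\alpha-t)$.

**Corollary 9.** *Assume (B1) and (B2), and fix $\sigma$ and $\alpha^*$. There are levels $\alpha_m\to\alpha^*$ and repairs of $\pi_{0,m}$ under which the non-randomized step-up rules $\widehat d_m$ satisfy:*

1. *$FDR(\theta)\leq\alpha^*$ for every $m$ and every $\theta\in\mathbb R^m$;*
2. *$P_{\pi_{0,m}}(|\widehat d_m|\geq xs_m)\to1$ for every $x<\mathcal O^-(\sigma,\alpha^*)$.*

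*Moreover, $\mathcal O^-(\sigma,\alpha^*)=\mathcal O(\sigma,\alpha^*)$ for Lebesgue almost every $(\sigma,\alpha^*)$.*

No Markov, stationarity or mixing property is asked of $\pi_{0,m}$. Together, the two conclusions also bound the expected number of true discoveries below by $\{1-\alpha^*-o(1)\}xs_m$.

## 6 A single prior when the sample size and the number of hypotheses tend to infinity

Suppose that $m_n$ hypotheses are tested at sample size $n$, with arbitrary groups and arbitrary growth of $m_n$. Theorem 5 shows that, in general, one prior cannot serve infinitely many families at fixed levels $\alpha$ and $\alpha^*$. We therefore use a more cautious rule. Given $\kappa_n>0$, the *exceedance rule* chooses a decision $d$ of largest size subject to
$$
\pi\big(e(d,r(\theta))>\alpha\mid\mathbf X_n\big)\leq\kappa_n .
$$

**Theorem 10.** *Suppose that there are sets $B_n\uparrow\Theta$ such that the laws of $\mathbf X_n$ under $\theta\in B_n$ are totally bounded in total variation. Let $T_n$ be procedures with $\sup_\theta P_\theta\{e(T_n,r(\theta))>\alpha\}\leq\epsilon_n$, where $\epsilon_n>0$ and*
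$$
\sum_n\left(\sqrt{\kappa_n}+\sqrt{\epsilon_n/\kappa_n}\right)<\infty .
$$
*Then, for every $\gamma<1$, every prior has a $\gamma$-repair not depending on $n$, with versions $\widehat d_n$ of the exceedance rules, such that for every $\theta$, $P_\theta$-almost surely,*
$$
e(\widehat d_n,r(\theta))\leq\alpha\quad\text{and}\quad|\widehat d_n|\geq|T_n|\qquad\text{for all large }n.
$$

One may take $\kappa_n=n^{-3}$ and $\epsilon_n=n^{-6}$. The choice $T_n=0$ gives validity alone. Here an arbitrarily small change of the prior suffices, and it is the realized error proportion that is controlled.

## 7 Illustration with time-varying covariate selection in an autoregressive process

Consider the model studied by Chandra and Bhattacharya (2020),
$$
x_t=\rho x_{t-1}+\sum_{i\geq0}\beta_iz_{it}+\varepsilon_t,\qquad t=1,\ldots,n,
$$
where $x_0=0$ and the $\varepsilon_t$ are independent $N(0,\sigma^2)$. The covariates are deterministic and uniformly bounded, $\sum_i|\beta_i|<\infty$, and $\rho\in\mathbb R$. The null hypotheses are $|\rho|<1$ and $\beta_i\in\mathcal N_0$ for $0\leq i\leq m_n$, where $\mathcal N_0$ is a Borel set.

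**Corollary 11.** *Let $\pi_0$ be any prior for this model and let $m_n$ be arbitrary. If $\sigma$ is bounded away from zero on $\Theta$, then Theorems 4, 6(a) and 7 apply at every $n$. The total boundedness assumption of Theorem 10 holds without this restriction on $\sigma$.*

These statements allow collinear covariates, unit roots, explosive roots, coefficients on the boundary of $\mathcal N_0$, and $m_n/n\to\infty$. Consistent selection may be impossible in such cases, but the error guarantee holds. By Lemma 2, the fixed-$n$ guarantee also extends to any class of correlated Gaussian errors whose covariance determinants are bounded away from zero, even if $\pi_0$ assumes independent errors.

## 8 Summary and conclusion

In locally totally bounded models, posterior and frequentist control of $FDR$ can be achieved by the same Bayesian rule, whatever the dependence and the number of hypotheses. Keeping weight $\gamma$ on a working prior inflates the level by a worst-case factor of $1/(1-\gamma)$. For Gaussian statistics with known correlation satisfying (B1) and (B2), this validity is compatible with oracle power at almost all noise and error levels.

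Our priors come from a fixed-point theorem, and we have not given an efficient way to compute them. We also do not know whether (T) can be dropped for dominated models, or whether the exceptional set in Corollary 9 can be removed.

---

# Supplementary Material

## S-1 Proof of Lemma 2

On a finite sample space the set of all laws is compact, so each $K_l$ may be the whole space.

In the Gaussian case let $K_l$ be the cube with sides $[-l,l]$, and suppose that $P_\theta(K_l)\geq1/l$. If a coordinate has standard deviation $s$, then $2l/(s\sqrt{2\pi})\geq1/l$, so $s\leq l^2$. Chebyshev's inequality then bounds its mean by $l+l^{5/2}$ in absolute value. The eigenvalues of the covariance matrix are bounded above by its trace, and hence bounded away from zero because of the determinant. The means and covariances therefore lie in a compact set of nondegenerate Gaussian parameters. By Scheffé's lemma the corresponding laws are totally bounded. ∎

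## S-2 Proof of Theorem 3

We use two classical results.

* A dominated family of laws has a countable mixture of its members that dominates the whole family (Halmos and Savage, 1949).
* A correspondence from a nonempty compact convex subset of a locally convex Hausdorff space to itself, with closed graph and nonempty convex values, has a fixed point (Fan, 1952; Glicksberg, 1952).

**Step 1: candidate priors.** Rescaling $L_j$, $b_j$ and $t_j$, we may assume that $L_j\leq1$. Choose $\lambda\in(0,1)$ so that the weights $w_j=b_j/(\lambda t_j)$ have sum $w<1-\gamma$.

For each $j$, partition $B_j$ according to the finitely many configurations of the $j$-th family of hypotheses. In each part choose a maximal subset whose laws of $\mathbf X_{n_j}$ are pairwise more than $(1-\lambda)t_j$ apart in total variation. Let $S_j$ be the union of these subsets. Every $\theta\in B_j$ is then within $(1-\lambda)t_j$ of a point of $S_j$ with the same configuration.

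In case 2 each $S_j$ is finite, and we take every $K_l$ to be the whole sample space. In case 1, for each $l$, only finitely many $\theta\in S_j$ have $P_\theta(K_l)\geq1/l$. Every $\theta$ satisfies this inequality for some $l$, so $S_j$ is countable. As the $K_l$ increase, in both cases
$$
\{\theta\in S_j:P_\theta(K_l)\geq\eta\}\text{ is finite for all }j,\ l\text{ and }\eta>0. \tag{S.1}
$$

Choose a discrete prior $\pi_*$ whose marginal law $\nu_j$ of $\mathbf X_{n_j}$ dominates the model, for every $j$. We include the prescribed countable set among its atoms. Let $\mathcal Q$ be the set of families $q=(q_j)$ of sub-probability measures on the $S_j$. Under pointwise convergence, $\mathcal Q$ is compact, convex and metrizable. Put
$$
\pi^q=\gamma\pi_0+(1-\gamma-w)\pi_*+\sum_jw_jq_j .
$$
This measure has mass at most one, so its normalization is a $\gamma$-repair of $\pi_0$. Its marginal law at sample size $n_j$ is equivalent to $\nu_j$. Hence the posterior $v_j^q$ of the $j$-th configuration is defined almost surely under every $P_\theta$.

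**Step 2: continuity of the posterior.** Fix $j$ and let
$$
M_r^q(x)=\int I\{r(\theta)=r\}f_\theta(x)\,\pi^q(d\theta),
$$
so that $v^q_j$ has components $M^q_r/\sum_{r'}M^q_{r'}$. If $q^k\to q$ in $\mathcal Q$, then
$$
\int_{K_l}|M_r^{q^k}-M_r^q|\,d\mu\leq\sum_iw_i\sum_{\theta\in S_i}|q_i^k(\theta)-q_i(\theta)|\,P_\theta(K_l).
$$
Each inner sum is at most $2$. By (S.1), it is bounded by $2\eta$ plus finitely many terms that tend to zero, for every $\eta>0$. Hence the right side tends to zero. The $K_l$ cover the sample space and the denominator of $v_j^q$ is positive $\nu_j$-almost surely, so $v_j^{q^k}\to v_j^q$ in $\nu_j$-probability. In particular, prior mass that escapes to infinity has no effect on the limiting posterior.

**Step 3: continuity of the risks.** Let $\mathcal D_j$ be the set of Markov kernels $\delta_j(a\mid x)$ into the finite range of the $j$-th rule $a_j(\cdot)$. Give it the weak* topology of $L^\infty(\nu_j)$ in each component. Then $\mathcal D=\prod_j\mathcal D_j$ is compact and convex.

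Suppose that $g(a,v,x)$ is bounded, continuous in $v$ and measurable in $x$, and that $P$ is a probability measure with $P\ll\nu_j$. By Step 2, the map $q\mapsto g(a,v_j^q(\cdot),\cdot)\,dP/d\nu_j$ is norm continuous into $L^1(\nu_j)$. Since kernels are uniformly bounded,
$$
(q,\delta)\longmapsto\int\sum_a\delta_j(a\mid x)\,g(a,v_j^q(x),x)\,P(dx) \tag{S.2}
$$
is jointly continuous. Taking $P=P_\theta$ shows that each risk $R_j(\theta;q,\delta)$ is continuous in $(q,\delta)$.

Next take $P=\nu_j$, and let $g$ be the distance from $v$ to $\{v':a_j(v')=a\}$, truncated at one. Then (S.2) vanishes exactly when $\delta_j$ is a version under $\pi^q$. Consequently
$$
\mathcal G=\{(q,\delta):\text{every }\delta_j\text{ is a version under }\pi^q\}
$$
is closed, and its section $\mathcal G_q$ at each $q$ is convex. The section is nonempty, since choosing the first permissible action in a fixed order gives a measurable version.

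**Step 4: finitely many parameter values.** Take finite sets $F_j\subseteq S_j$, all but finitely many of them empty. Associate with $(q,\delta)$ all pairs $(q',\delta')$ such that:

* $\delta'\in\mathcal G_q$;
* if $F_j\neq\emptyset$, then $q'_j$ is a probability measure on the maximizers of $R_j(\cdot\,;q,\delta)$ over $F_j$;
* if $F_j=\emptyset$, then $q_j'=0$.

By Step 3, this correspondence on $\mathcal Q\times\mathcal D$ has closed graph and nonempty convex values. Let $(q,\delta)$ be a fixed point. Then $(q,\delta)\in\mathcal G$. When $F_j\neq\emptyset$, nonnegativity of the loss and the Bayes bound give
$$
w_j\max_{\theta\in F_j}R_j(\theta;q,\delta)=w_j\int R_j\,dq_j\leq\int R_j\,d\pi^q\leq b_j .
$$
Thus $R_j\leq\lambda t_j$ on $F_j$.

**Step 5: all parameter values.** The sets
$$
\{(q,\delta)\in\mathcal G:R_j(\theta;q,\delta)\leq\lambda t_j\},\qquad\theta\in S_j,\ j\geq1,
$$
are closed in the compact space $\mathcal G$. By Step 4 they have the finite intersection property, so they have a common point $(q,\delta)$.

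Given $\theta\in B_j$, choose $\theta'\in S_j$ with the same configuration and within $(1-\lambda)t_j$ in total variation. The two risks are expectations of the same $[0,1]$-valued function of the data. Therefore
$$
R_j(\theta)\leq R_j(\theta')+(1-\lambda)t_j\leq t_j .
$$
Normalizing $\pi^q$ does not change the posterior, and this completes the proof. ∎

## S-3 Proof of Theorem 4

Under any prior $\pi$, a version of an $\alpha_j$-rule satisfies
$$
\int FDR(\theta)\,\pi(d\theta)=E_\pi Q(\widehat d,v)\leq\alpha_j .
$$
Apply case 1 of Theorem 3 with loss $e$, $b_j=\alpha_j$, $t_j=\alpha_j^*$ and $B_j=\Theta$. ∎

## S-4 Proof of Theorem 5

Let $\Theta=\{0,1,\ldots,J\}$, let the data be constant, and let $\pi_0$ be the point mass at $0$. The $j$-th family consists of $L$ null hypotheses that are false for every $\theta$, together with $L^2$ copies of the null hypothesis $\theta=j$. Choose $L$ so large that
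$$
\frac{L}{L+1}>\max_j\alpha_j^*\qquad\text{and}\qquad\sum_j\frac{\alpha_j}{\alpha_j^*+1/L}>1-\gamma .
$$

Let $\pi\geq\gamma\pi_0$ and $p_j=\pi(\{j\})$, so that $\sum_{j\geq1}p_j\leq1-\gamma$. By (2.1), any realized decision for the $j$-th family makes $L+k$ rejections with $k\geq0$. Also by (2.1), either $k=L^2$ or
$$
\frac{(k+1)p_j}{L+k+1}\geq\alpha_j .
$$
At $\theta=j$ its $FDP$ is at least $k/(L+k)$, which differs from $(k+1)/(L+k+1)$ by at most $1/L$. Hence the $FDR$ of the $j$-th family at $\theta=j$ is at least
$$
\min\left\{\frac{L}{L+1},\ \frac{\alpha_j}{p_j}-\frac1L\right\},
$$
where $\alpha_j/0=\infty$. If this were at most $\alpha_j^*$ for every $j$, we would have $p_j\geq\alpha_j/(\alpha_j^*+1/L)$ for every $j$. This contradicts $\sum_{j\geq1}p_j\leq1-\gamma$. ∎

## S-5 Proof of Theorem 6

(a) Consider the rule that returns a permutation $\omega$ sorting the $\ell_i$ increasingly. Every version also sorts them, possibly ordering ties differently. Put $S_k=\sum_{i\leq k}\ell_{\omega(i)}$ and
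$$
L(\omega,r,v)=\sum_{k=1}^m\frac{1-r_{\omega(k)}}{S_k\vee m^{-1}} .
$$
This loss is bounded and continuous in $v$. Its posterior mean is
$$
\sum_{k=1}^m\frac{S_k-S_{k-1}}{S_k\vee m^{-1}}\leq\int_0^m\frac{ds}{s\vee m^{-1}}=1+2\log m .
$$
Theorem 3 therefore gives a $\gamma$-repair and a version with $E_\theta L\leq A$ for every $\theta$.

Suppose that the step-up rule at a level $\alpha\geq1/m$ rejects $k\geq1$ hypotheses in this order. Then $\alpha k\geq S_i\vee m^{-1}$ for every $i\leq k$. Its $FDP$ is thus at most $\alpha L$, and taking expectations proves (a).

(b) Let $\Theta=\{1,\ldots,K\}$ with constant data, and test $2^{j-1}$ copies of the null hypothesis $\theta=j$ for each $j$. Given a prior, let $p=\min_j\pi(\{j\})\leq1/K$.

If $p\geq1/m$, take $\alpha=p$. The rule rejects exactly the blocks $j$ with $\pi(\{j\})=p$. The largest of these contains more than half of the rejections. At the corresponding parameter value, $FDR>1/2\geq K\alpha/2$.

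If $p<1/m$, take $\alpha=1/m$. The rule makes at least one rejection, so its $FDP$ values at the $K$ parameter values sum to one. Some parameter value therefore has $FDR\geq1/K=m\alpha/K$. This is at least $K\alpha/2$, because $2^K-1\geq K^2/2$. ∎

## S-6 Proof of Theorem 7

Under any prior $\pi$, the procedure $T$ is conditionally independent of $\theta$ given the data. Hence $Q(T,v)=E_\pi[e(T,r(\theta))\mid\mathbf X_n,T]$, and Jensen's inequality gives
$$
E_\pi\{Q(T,v)-\alpha'\}_+\leq\Delta_{\alpha'}(T). \tag{S.3}
$$
By (2.1), $|\widehat d|<|T|$ implies $Q(T,v)\geq\alpha$. Markov's inequality and $\pi\geq\gamma\pi_0$ now prove (a).

For (b), add to the requirement of Section S-3 a second one, with a constant rule and the loss
$$
L(v,x)=\sum_dP(T=d\mid\mathbf X_n=x)\,\min\left\{1,\frac{\{Q(d,v)-\alpha'\}_+}{\alpha-\alpha'}\right\}.
$$
By (S.3), it has Bayes bound $b_2=\epsilon/(\alpha-\alpha')$. Take $t_2=b_2/\gamma$. Since $\alpha/\alpha^*+\gamma<1-\gamma$, Theorem 3 gives one repair that meets both requirements. For every $\theta$,
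$$
P_\theta(|\widehat d|<|T|)\leq P_\theta\{Q(T,v)\geq\alpha\}\leq E_\theta L\leq t_2 .\qquad ∎
$$

## S-7 Proof of Theorem 8

We construct a procedure $T$ to which Theorem 7 applies. The splitting of a Gaussian observation is that of Rasines and Young (2023) and Leiner et al. (2025). The Fourier estimate of a null proportion follows the idea of Jin (2008).

**Step 1: independent data for checking the competitors.** Put $\mathbf V=\mathbf X-\mathbf W/\tau$. Given $\theta$, the vectors $\mathbf U$ and $\mathbf V$ are jointly Gaussian and uncorrelated, hence independent. Moreover $\mathbf V\sim N_m(\theta,s^2\Sigma)$ with $s^2=\sigma^2(1+\tau^{-2})$.

Choose a Fejér probability density with mass at most $\delta$ outside $[-b/2,b/2]$. Let $g$ be its convolution with the indicator of $[-c-b/2,\,c+b/2]$. Then $0\leq g\leq1$, with $g(y)\geq1-\delta$ for $|y|\leq c$ and $g(y)\leq\delta$ for $|y|\geq c+b$. The Fourier transform $\widehat g$ is real, even, continuous and compactly supported. Hence
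$$
h(y)=\frac1{2\pi}\int\widehat g(t)\,e^{s^2t^2/2}\cos(ty)\,dt
$$
is bounded and Lipschitz, with a Lipschitz constant $H$ depending only on $s,c,b$ and $\delta$. Since $E_\theta\cos(tV_i)=e^{-s^2t^2/2}\cos(t\theta_i)$, Fourier inversion gives $E_\theta h(V_i)=g(\theta_i)$.

**Step 2: concentration.** Condition on $D_1,\ldots,D_N$. For each $l$ with $|D_l|\geq k$, let $F_l$ be the average of $h(V_i)$ over the discoveries of $D_l$. Its conditional mean $\overline F_l$ satisfies
$$
FDP(D_l)-\delta\leq\overline F_l\leq FDP_b(D_l,\theta)+\delta. \tag{S.4}
$$
Write $\mathbf V=\theta+s\Sigma^{1/2}\mathbf Z$ with $\mathbf Z$ standard normal. Then $F_l$ is Lipschitz in $\mathbf Z$ with constant at most $sH\sqrt{\Lambda/k}$.

An $M$-Lipschitz function of $\mathbf Z$ deviates from its mean by more than $\delta$ with probability at most $2\exp\{-\delta^2/(2M^2)\}$ (Boucheron, Lugosi and Massart, 2013, Theorem 5.6). Let $\mathcal E$ be the event that $|F_l-\overline F_l|\leq\delta$ for all $l$ with $|D_l|\geq k$. For every $\theta$,
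$$
P_\theta(\mathcal E^c)\leq\epsilon:=2N\exp(-Ck/\Lambda),\qquad C=\frac{\delta^2}{2s^2H^2}.
$$

**Step 3: the comparison.** Let $T$ be a largest $D_l$ among those with $|D_l|\geq k$ and $F_l\leq\alpha-3\delta$, and let $T=0$ if there is none. This is a randomized procedure based on $\mathbf X$.

On $\mathcal E$, (S.4) gives $FDP(T)\leq\alpha-\delta$. Hence $\Delta_{\alpha-\delta}(T)\leq\epsilon$. Also on $\mathcal E$, any $D_l$ with $|D_l|\geq k$ and $FDP_b(D_l,\theta)\leq\alpha-5\delta$ has $F_l\leq\alpha-3\delta$. Thus $|T|\geq O$ on $\mathcal E\cap\{O\geq k\}$.

Condition (T) holds by Lemma 2. Theorem 7(b), with $\alpha'=\alpha-\delta$, gives a repair with $FDR\leq\alpha^*$ everywhere and
$$
P_\theta(O\geq k,\ |\widehat d|<O)\leq\epsilon+\frac{\epsilon}{\gamma\delta}\leq\frac{2\epsilon}{\gamma\delta}
$$
for every $\theta$. This is (5.1). Theorem 7(a) gives the statement under $P_{\pi_0}$ in the same way.

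**Step 4: no tie-breaking is needed.** By Theorem 3, we may take the repair $\pi$ to charge every configuration. The step-up rule is locally constant outside the finitely many sets $\{Q(d,v)=\alpha\}$ and $\{\ell_i=\ell_j\}$, $i\neq j$. Each of these has the form $\{\sum_ru_rv_r=0\}$ with $u\neq0$.

The corresponding data values are the zeros of the convolution of a Gaussian density with the nonzero finite signed measure $u_{r(\theta)}\pi(d\theta)$. This convolution is real analytic. It is not identically zero, because the Gaussian Fourier transform never vanishes. Its zero set is therefore Lebesgue null, and every version equals the step-up rule almost surely. ∎

### S-7.1 Proof of Corollary 9

Put $\gamma_m=\min\{1/4,\Lambda_m/s_m\}$ and $\alpha_m=\alpha^*(1-2\gamma_m)$. Theorem 4 and Step 4 above give $\gamma_m$-repairs satisfying the first conclusion.

Let $0<x<\mathcal O^-(\sigma,\alpha^*)$, and choose $t\in(0,\alpha^*)$ with $x<\mathcal O(\sigma+t,\alpha^*-t)$. Define $\tau$ by $\sigma\sqrt{1+\tau^2}=\sigma+t$. There are then procedures $D_m$ based on $\mathbf U$ such that, with $P_{\pi_{0,m}}$-probability tending to one,
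$$
|D_m|\geq xs_m\qquad\text{and}\qquad FDP(D_m)\leq\alpha^*-t .
$$
Fix $\eta>0$. By (B2) and Markov's inequality, we can choose $b$ so that, for large $m$, with probability at least $1-\eta$, at most $txs_m/2$ indices satisfy $c<|\theta_i|<c+b$. When these events all hold, $FDP_b(D_m,\theta)\leq\alpha^*-t/2$. With $\delta=t/20$, this is at most $\alpha_m-5\delta$ for large $m$.

Apply the last statement of Theorem 8 with $N=1$ and $k=xs_m$. Since $\gamma_m=\Lambda_m/s_m\to0$ for large $m$,
$$
\limsup_m P_{\pi_{0,m}}(|\widehat d_m|<xs_m)\leq\eta+\limsup_m\frac{4}{\gamma_m\delta}e^{-Cx/\gamma_m}=\eta .
$$
As $\eta$ is arbitrary, the second conclusion follows.

Finally, $\mathcal O$ is non-decreasing in $\alpha$. It is non-increasing in $\sigma$, because a procedure can add noise to its data. It is therefore Lebesgue measurable and monotone along each line $\sigma+\alpha=\text{constant}$. On each such line it differs from its one-sided limit $\mathcal O^-$ at no more than countably many points. Fubini's theorem gives the last assertion. ∎

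## S-8 Proof of Theorem 10

Choose $n_0$ such that
$$
\sum_{n\geq n_0}\left(\sqrt{\kappa_n}+\sqrt{\epsilon_n/\kappa_n}\right)<1-\gamma .
$$
Write $Q^+(d,v)=\sum_rv_r\,I\{e(d,r)>\alpha\}$. By continuity, every version of the exceedance rule has $Q^+(\widehat d_n,v)\leq\kappa_n$, and has $|\widehat d_n|\geq|d|$ whenever $Q^+(d,v)<\kappa_n$.

For each $n\geq n_0$, impose two requirements on $B_n$.

* The first uses the exceedance rule with loss $I\{e(d,r)>\alpha\}$. Its Bayes bound is $\kappa_n$.
* The second uses a constant rule with loss $\sum_dP(T_n=d\mid\mathbf X_n=x)\,Q^+(d,v)/\kappa_n$. Its Bayes bound is $\epsilon_n/\kappa_n$.

For each, take the target to be the square root of the Bayes bound. Case 2 of Theorem 3 gives a single $\gamma$-repair such that, for $n\geq n_0$ and $\theta\in B_n$,
$$
P_\theta\{e(\widehat d_n,r(\theta))>\alpha\}\leq\sqrt{\kappa_n},\qquad P_\theta(|\widehat d_n|<|T_n|)\leq\sqrt{\epsilon_n/\kappa_n}.
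$$
Every $\theta$ belongs to $B_n$ for all large $n$, so the Borel–Cantelli lemma completes the proof. ∎

## S-9 Proof of Corollary 11

The vector $(x_1,\ldots,x_n)$ is an affine function of $(\varepsilon_1,\ldots,\varepsilon_n)$ whose linear part is triangular with unit diagonal. It is therefore Gaussian with covariance determinant $\sigma^{2n}$. If $\sigma$ is bounded away from zero, Lemma 2 gives (T).

For Theorem 10, take
$$
B_n=\Big\{|\rho|\leq n,\ \ 1/n\leq\sigma\leq n,\ \ \sum_i|\beta_i|\leq n\Big\}.
$$
These sets increase to $\Theta$. On $B_n$, the mean of $\mathbf X_n$ is bounded and its covariance lies in a compact set of nonsingular matrices. The laws are thus totally bounded by Scheffé's lemma. ∎

## References

Abraham, K., Castillo, I. and Gassiat, E. (2022). Multiple testing in nonparametric hidden Markov models: an empirical Bayes approach. *Journal of Machine Learning Research*, 23.

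Abraham, K., Castillo, I. and Roquain, E. (2022). Empirical Bayes cumulative ℓ-value multiple testing procedure for sparse sequences. *Electronic Journal of Statistics*, 16.

Ahn, T., Lin, L. and Mei, S. (2022). Near-optimal multiple testing in Bayesian linear models with finite-sample FDR control. arXiv:2211.02778.

Banerjee, S., Castillo, I. and Villers, F. (2026). Multiple testing with the horseshoe. arXiv:2606.30375.

Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. *Annals of Statistics*, 29.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Castillo, I. and Roquain, E. (2020). On spike and slab empirical Bayes multiple testing. *Annals of Statistics*, 48.

Chandra, N. K. and Bhattacharya, S. (2019). Non-marginal decisions: a novel Bayesian multiple testing procedure. *Electronic Journal of Statistics*, 13.

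Chandra, N. K. and Bhattacharya, S. (2020). High-dimensional asymptotic theory of Bayesian multiple testing procedures under general dependent setup and possible misspecification. arXiv preprint.

Duanmu, H., Roy, D. M. and Smith, A. (2023). Existence of matching priors on compact spaces. *Biometrika*, 110.

Fan, K. (1952). Fixed-point and minimax theorems in locally convex topological linear spaces. *Proceedings of the National Academy of Sciences*, 38.

Fithian, W. and Lei, L. (2022). Conditional calibration for false discovery rate control under dependence. *Annals of Statistics*, 50.

Glicksberg, I. L. (1952). A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. *Proceedings of the American Mathematical Society*, 3.

Halmos, P. R. and Savage, L. J. (1949). Application of the Radon–Nikodym theorem to the theory of sufficient statistics. *Annals of Mathematical Statistics*, 20.

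Heller, R. and Rosset, S. (2021). Optimal control of false discovery criteria in the two-group model. *Journal of the Royal Statistical Society B*, 83.

Hodges, J. L. and Lehmann, E. L. (1952). The use of previous experience in reaching statistical decisions. *Annals of Mathematical Statistics*, 23.

Jin, J. (2008). Proportion of non-zero normal means: universal oracle equivalences and uniformly consistent estimators. *Journal of the Royal Statistical Society B*, 70.

*Joint frequentist and posterior validity in multiple testing via a betting framework* (2026). arXiv:2612.34870.

Leiner, J., Duan, B., Wasserman, L. and Ramdas, A. (2025). Data fission: splitting a single data point. *Journal of the American Statistical Association*, 120.

Müller, P., Parmigiani, G., Robert, C. and Rousseau, J. (2004). Optimal sample size for multiple testing: the case of gene expression microarrays. *Journal of the American Statistical Association*, 99.

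Müller, U. K. and Norets, A. (2016). Coverage inducing priors in nonstandard inference problems. *Journal of the American Statistical Association*, 111.

Newton, M. A., Noueiry, A., Sarkar, D. and Ahlquist, P. (2004). Detecting differential gene expression with a semiparametric hierarchical mixture method. *Biostatistics*, 5.

Rasines, D. G. and Young, G. A. (2023). Splitting strategies for post-selection inference. *Biometrika*, 110.

Rosset, S., Heller, R., Painsky, A. and Aharoni, E. (2022). Optimal and maximin procedures for multiple testing problems. *Journal of the Royal Statistical Society B*, 84.

Shalizi, C. R. (2009). Dynamics of Bayesian updating with dependent data and misspecified models. *Electronic Journal of Statistics*, 3.

Sun, W. and Cai, T. T. (2009). Large-scale multiple testing under dependence. *Journal of the Royal Statistical Society B*, 71.

Xie, J., Cai, T. T., Maris, J. and Li, H. (2011). Optimal false discovery rate control for dependent data. *Statistics and Its Interface*, 4.
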